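# Safe Screening Needs $1/\delta^2$ Gradients Only for Exponentially Large Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Bach showed that the generalized conditional gradient method with safe screening identifies the support of a gauge-penalized problem in $O(1/\delta^2)$ steps, where $\delta$ is the nondegeneracy margin. We study how far any method can improve this rate. In general it cannot be improved: even for the $\ell_1$ gauge, and even for randomized methods that may err, $\Omega(1/\delta^2)$ gradients are needed. However, the hard problems must have exponentially many atoms in their support. If the support has at most $k$ atoms, we give a safe method that uses $O(\sqrt{\log(ek)}/\delta)$ gradients, with no dependence on the dimension or on the total number of atoms. For deterministic methods we prove that the smaller of the two rates is optimal up to a constant when $k$ is bounded and when $k\ge1/\delta^2$. It is optimal up to a factor $\sqrt{\log(1/\delta)}$ for the remaining $k$.

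## 1 Introduction

The generalized conditional gradient method (gCGM) solves problems of the form
$$\min_{x\in\mathbb R^d}\ f(x)+\phi(\kappa_{\mathcal P}(x)).\tag{1}$$
Here $f$ is a smooth convex loss, $\phi$ is convex and nondecreasing, and $\kappa_{\mathcal P}$ is the gauge of a set of $m$ atoms. Each step minimizes (1) with $f$ replaced by its linearization, and moves a fraction $2/(t+1)$ of the way to the result. Sun and Bach (2020) combine this method with a rule that discards atoms which cannot appear in the solution. Only the true support survives after $O(1/\delta^2)$ steps, where $\delta$ is the smallest margin by which another atom fails the optimality test.

Their bound measures smoothness in the gauge itself and does not involve $d$ or $m$. This matters because atomic sets are often exponentially large. Acceleration with an entropic regularizer gives $O(\sqrt{\log m}/\delta)$ instead, which is better in $\delta$ but depends on the atomic set. We ask for the best bound that does not. The answer is governed by the number of atoms in the solution.

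### 1.1 Related work

**Safe screening.** Safe rules originate with El Ghaoui et al. (2012), and gap-based rules with Fercoq et al. (2015). Identification times have been bounded by Nutini et al. (2019) under strong convexity, and by Sun and Bach (2020, 2021) for gauge penalties. Ndiaye et al. (2020) convert the convergence rate of any solver into such a bound. Applying this principle to the entropic method of Nesterov (2005) gives the best bound we know of for (1),
$$O\big(\min\{1/\delta^2,\ \sqrt{\log m}/\delta\}\big).\tag{2}$$
All of these results are upper bounds.

**Sparsity and acceleration.** Garber (2020, 2025) uses a complementarity margin to make the number of linear minimizations depend on the optimal face instead of the dimension. This is the closest work in spirit to our upper bound. It assumes Euclidean smoothness, and converting from gauge smoothness can cost a power of the dimension. Our method is an inexact contracting proximal scheme (Doikov and Nesterov, 2020), with relative errors in the spirit of Monteiro and Svaiter (2013). Tuning an $\ell_q$ regularizer to a sparsity level appears in Kwon and Perchet (2016), for sparse gain vectors. In our setting neither the gradients nor the iterates need be sparse.

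**Lower bounds.** We use the resisting oracle of Nemirovski and Yudin (1983). Guzmán and Nemirovski (2015) adapted it to smooth losses and showed that conditional gradients are optimal on the cube, in objective value, up to a logarithm. Such a result does not bound the cost of identification, since a hard objective may have an obvious support. Their logarithm comes from smoothing a maximum, and it is unavoidable for uniform approximation of the maximum (Samakhoana and Grimmer, 2025). We use an ordered, one-sided smoothing instead.

### 1.2 Contributions

Let $k$ bound the number of atoms in the support.

- We prove a lower bound of order $\min\{1/\delta^2,\sqrt{\log(2+k\delta)}/\delta\}$ for every deterministic method. The extreme cases, $1/\delta$ and $1/\delta^2$, also hold for randomized methods.
- We give a safe method that replaces $m$ by $k$ in (2). It needs no strong convexity or growth condition on $f$.
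- We show that screened gCGM can need $1/\delta^2$ steps already for $k=2$, so it does not attain the sparse rate.

Proofs are collected in the appendices.

## 2 Preliminaries

### 2.1 Generalized sparse optimization

Let $\mathcal P_0\subset\mathbb R^d$ consist of $m$ atoms. Let $\mathcal P$ be its convex hull and $P$ the matrix with the atoms as columns. Set
$$\kappa_{\mathcal P}(x)=\min\{\mathbf 1^Tc:\ c\ge0,\ Pc=x\},\qquad \sigma_{\mathcal P}(z)=\max_{p\in\mathcal P_0}p^Tz .$$
The symmetrized set $\widetilde{\mathcal P}$ has atoms $\pm\mathcal P_0$.

**Assumption 1.** The function $\phi:\mathbb R_+\to[0,\infty]$ is closed, convex, nondecreasing, and finite on $[0,1]$. The loss $f$ is convex and differentiable, with
$$f(y)\le f(x)+\nabla f(x)^T(y-x)+\tfrac12\kappa_{\widetilde{\mathcal P}}(y-x)^2\quad\text{for all }x,y.$$
Problem (1) has a minimizer, and every minimizer satisfies $\kappa_{\mathcal P}(x^*)\le1$.

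This assumption is in force throughout. The unit constants are a normalization. With smoothness constant $L$ and a known bound $\kappa_{\mathcal P}(x^*)\le R$, rescaling replaces $\delta$ by $\delta/(LR)$ in every rate. The next assumption is used only for lower bounds.

**Assumption 2.** The function $\phi$ has a subgradient $\alpha>0$ at $1$.

For instance, $\alpha=1$ works for $\phi(\xi)=\xi^2/2$, for $\phi(\xi)=\xi$, and for the indicator of $[0,1]$.

It is convenient to work with coefficients. Define
$$\mathcal C=\{c\in\mathbb R^m_+:\mathbf 1^Tc\le1\},\quad F(c)=f(Pc),\quad H(c)=\phi(\mathbf 1^Tc)+\iota_{\mathcal C}(c),\quad G=F+H.$$
Then $F$ is convex and $1$-smooth for $\|\cdot\|_1$. The minimum $G^*$ of $G$ is the optimal value of (1), and it is attained at every optimal decomposition of a minimizer.

### 2.2 Margins and screening

The *support* $\mathcal S^*$ is the set of atoms that have a positive coefficient in some optimal decomposition of some minimizer. With $z^*=-\nabla f(x^*)$, the *margin* of an atom is
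$$\delta_p=\sigma_{\mathcal P}(z^*)-p^Tz^*\ge0 .$$
The following three properties are variants of standard facts.

**Property 1 (Suboptimality bounds residual and misplaced mass).** Let $c^*$ be an optimal decomposition of $x^*$. For every $c\in\mathcal C$,
$$G(c)-G^*\ \ge\ \sum_p\delta_pc_p+\tfrac12\|\nabla F(c)-\nabla F(c^*)\|_\infty^2 .$$
In particular, the margins do not depend on the choice of $x^*$, and they vanish on $\mathcal S^*$.

**Property 2 (Screening).** Suppose $G(c)-G^*\le\Delta$, and let $z=-\nabla f(Pc)$. Discard every atom $p$ with
$$\sigma_{\mathcal P}(z)-p^Tz>2\sqrt{2\Delta}.\tag{3}$$
No atom of $\mathcal S^*$ is discarded. If $\Delta<\delta^2/32$, every atom with $\delta_p\ge\delta$ is discarded.

**Property 3 (gCGM).** After $n\ge1$ steps of gCGM applied to $F+H$, the iterate satisfies $G(c)-G^*\le8/(n+1)$.

### 2.3 Oracle model

**Definition 1.** For $0<\delta\le1$, a *$(\delta,k)$-problem* is an instance of (1) in which $\mathcal S_\delta=\{p:\delta_p<\delta\}$ has at most $k$ elements. It is *nondegenerate* if $\mathcal S_\delta=\mathcal S^*$. A method *identifies the support* if it returns a set $\mathcal S$ with $\mathcal S^*\subseteq\mathcal S\subseteq\mathcal S_\delta$.

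On nondegenerate problems this means returning $\mathcal S^*$ exactly. A method knows $\mathcal P_0,\phi,\delta,k$ and may do any computation. It learns about $f$ only through calls that return $f(x)$ and $\nabla f(x)$ at points $x\in\mathbb R^d$ of its choice.

For fixed $\phi$, let $\mathcal T(\delta,k)$ be the least number of calls with which a deterministic method identifies the support of every $(\delta,k)$-problem, over all dimensions and finite atomic sets.

## 3 Main results

The results rest on two observations.

- Changing a smooth loss by $O(\delta^2)$ near its solution can change a margin by $\delta$. The status of an atom can therefore be hidden in a region that is expensive to reach.
- Acceleration needs a strongly convex regularizer only along the atoms of $\mathcal S_\delta$. Motion along the other atoms can be charged to their margins.

All implied constants below are absolute, as is $\delta_0>0$.

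**Theorem 1 (Lower bound).** *Under Assumption 2, let $\delta\le\min\{\alpha,\delta_0\}$ and $k\ge1$. Take $\kappa_{\mathcal P}=\|\cdot\|_1$ in a suitable dimension. A deterministic method that identifies the support of all nondegenerate $(\delta,k)$-problems needs*
$$\Omega\left(\min\left\{\frac1{\delta^2},\ \frac{\sqrt{\log(2+k\delta)}}{\delta}\right\}\right)$$
*calls in the worst case. For $\kappa_{\mathcal P}=\|\cdot\|_\infty$ and unrestricted $k$, it needs $\Omega(1/\delta^2)$ calls already in dimension $O(1/\delta^2)$.*

**Theorem 2 (Randomized methods).** *Under the same hypotheses, with $\kappa_{\mathcal P}=\|\cdot\|_1$, consider randomized methods that succeed with probability at least $2/3$ on each nondegenerate $(\delta,k)$-problem. They need $\Omega(1/\delta)$ calls when $k=1$, and $\Omega(1/\delta^2)$ calls when $k\ge2^{1/\delta^2}$.*

Thus giving up safety does not improve the general rate. The hard problems have unique minimizers. Both theorems remain true if a call returns the germ of $f$ at $x$, and hence any derivative that exists there.

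We next describe a method that attains the sparse rate. Put
$$\ell=\log(ek),\qquad q=1+\frac1\ell,\qquad \psi(v)=\frac1q\sum_p|v_p|^q,\qquad K=\frac1{18\ell}.$$

**Algorithm 1.** Obtain $c_0$ from $\lceil8/\delta\rceil$ steps of gCGM on $F+H$. Set $W_0=1/\delta$, $v_0=0$ and $\Lambda_0=\psi+\iota_{\mathcal C}$. For $t=1,2,\dots$, do the following.

1. Set
$$w_t=\min\{\delta^2W_{t-1}^2,\sqrt{KW_{t-1}}\},\quad W_t=W_{t-1}+w_t,\quad K_t=\frac{w_t^2}{W_t},\quad y_t(u)=\frac{W_{t-1}c_{t-1}+w_tu}{W_t}.$$
2. Starting from $u^0=v_{t-1}$, compute
$$u^j\in\operatorname*{argmin}_u\ \Lambda_{t-1}(u)+w_tH(u)+w_t\nabla F(y_t(u^{j-1}))^Tu+\frac{K_t}2\|u-u^{j-1}\|_1^2$$
for $j=1,2,\dots$, until $\|u^j-u^{j-1}\|_1\le\delta W_t/(40w_t)$.
3. Set $v_t=u^j$ and $c_t=y_t(v_t)$. With $F_t$ the linearization of $F$ at $c_t$, set $\Lambda_t=\Lambda_{t-1}+w_t(F_t+H)$.

Stop at the first $T$ with $W_T\ge200/\delta^2$. Apply rule (3) at $c_T$ with $\Delta=G(c_T)-\underline G$, where
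$$\underline G=\frac1{W_T-W_0}\min_u\sum_{t=1}^Tw_t\big(F_t(u)+H(u)\big).$$

**Theorem 3 (Upper bound).** *Algorithm 1 never discards an atom of $\mathcal S^*$, whatever parameters it is given. On every $(\delta,k)$-problem it identifies the support with $O(\sqrt{\log(ek)}/\delta)$ calls.*

Properties 2 and 3 also give $\mathcal T(\delta,k)=O(1/\delta^2)$. Combining this with Theorems 1 and 3 gives the following.

**Corollary 1 (Complexity of support identification).** *Under Assumption 2, for $\delta\le\min\{\alpha,\delta_0\}$,*
$$\mathcal T(\delta,k)=\begin{cases}\Theta(1/\delta),& k=O(1),\\ \Theta(\sqrt{\log k}/\delta),&\delta^{-2}\le k\le e^{1/\delta^2},\\ \Theta(1/\delta^2),&k\ge e^{1/\delta^2}.\end{cases}$$
*For all other $k$, the upper and lower bounds differ by a factor $O(\sqrt{\log(1/\delta)})$.*

**Remark (Practical considerations).**

- The margin need not be known. Run the method with $\delta'=1,\frac12,\frac14,\dots$, and abort a run if it exceeds the budget of Theorem 3. Every completed run is safe, and the first with $\delta'\le\delta$ succeeds. The total cost up to that point has the same order.
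- A polynomial overestimate of $k$ changes only the constant.
- Theorem 3 counts gradients. Step 2 is an explicit convex problem in $m$ variables, so it costs more than a gCGM step.

## 4 Examples

**Combinatorial atoms.** Let $\mathcal P_0\subseteq\{0,1\}^d$ or $\mathcal P_0\subseteq\{\pm1\}^d$. A face of dimension $s$ then has at most $2^s$ vertices. If all atoms outside such a face have margin at least $\delta$, Theorem 3 gives $O(\sqrt{s+1}/\delta)$ calls. In comparison, (2) gives $O(\min\{1/\delta^2,\sqrt d/\delta\})$.

**A sparse problem on which gCGM is slow.** For $0<\delta<1$, consider
$$\min_{x\in\mathbb R^3}\ \tfrac12(x_1-x_2)^2-x_1-x_2-(1-\delta)x_3+\tfrac12\|x\|_1^2 .\tag{4}$$
Here $x^*=(\frac12,\frac12,0)$ and $z^*=(1,1,1-\delta)$, so this is a nondegenerate $(\delta,2)$-problem. With $z=-\nabla f(x)$, the rule of Sun and Bach discards $p$ when $\sigma_{\mathcal P}(z)-p^Tz$ exceeds twice the square root of the duality gap at $(x,z)$.

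**Property 4.** On (4), gCGM started at $x^{(1)}=e_1$ and screened by this rule retains $e_3$ at every step $t\le1/\delta^2$.

## 5 Conclusion

The $O(1/\delta^2)$ rate of screened gCGM is optimal as a function of the margin alone. For solutions with few atoms, the optimal dependence is $1/\delta$, and the size of the atomic set plays no role.

Two questions remain open. One is to close the gap between $\log(2+k\delta)$ and $\log(ek)$ for small unbounded $k$. The other is to extend Theorem 2 to the intermediate values of $k$.

## Appendix A Helpful facts

We use two standard properties of a convex function $Q$ on $\mathbb R^m$ that is $L$-smooth for $\|\cdot\|_1$:
$$\|\nabla Q(u)-\nabla Q(v)\|_\infty\le L\|u-v\|_1,$$
$$Q(u)\ge Q(v)+\nabla Q(v)^T(u-v)+\tfrac1{2L}\|\nabla Q(u)-\nabla Q(v)\|_\infty^2 .\tag{5}$$

**Lemma 1 (Ordered smooth maximum).** *There are convex $C^2$ functions $\Phi_n:\mathbb R^n\to\mathbb R$ such that, for all $u,v$:*

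*(a) $\nabla\Phi_n(u)$ is a probability vector, and $v^T\nabla^2\Phi_n(u)v\le4\|v\|_\infty^2$;*

*(b) $\max_iu_i-2n\le\Phi_n(u)\le\max_iu_i+\frac32$;*

*(c) if $u_i\ge u_l$ for all $l>i$, then $\Phi_n(u')=\Phi_i(u'_1,\dots,u'_i)$ for all $u'$ near $u$.*

*Proof.* Let $\chi(s)=2e^s-\frac12e^{2s}$ for $s\le0$, and $\chi(s)=s+\frac32$ for $s\ge0$. This function is $C^2$, and
$$0\le\chi''\le\chi'\le1,\qquad \max\{s,0\}\le\chi(s)\le\max\{s,0\}+\tfrac32 .$$
Define $\Phi_1(u_1)=u_1+\frac32$ and
$$\Phi_n(u)=y+\chi(u_1-y),\qquad y=\Phi_{n-1}(u_2,\dots,u_n)-2 .$$
We argue by induction on $n$.

The gradient is $(\chi',(1-\chi')\nabla\Phi_{n-1})$, a probability vector. Let $\dot y,\ddot y$ be the derivatives of $y$ in direction $v$. Then $|\dot y|\le\|v\|_\infty$ and $0\le\ddot y\le4\|v\|_\infty^2$, so
$$0\le v^T\nabla^2\Phi_nv=\chi''\,(v_1-\dot y)^2+(1-\chi')\ddot y\le4(\chi''+1-\chi')\|v\|_\infty^2\le4\|v\|_\infty^2 .$$
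This proves convexity and (a). Part (b) follows from $\max\{u_1,y\}\le\Phi_n\le\max\{u_1,y\}+\frac32$.

For (c) with $i=1$, part (b) gives $u_1-y\ge\frac12$, so $\Phi_n(u')=u_1'+\frac32$ near $u$. For $i>1$, apply the induction hypothesis to $\Phi_{n-1}$. ∎

**Lemma 2 (Random signs).** *If $\eta$ is a uniform sign vector, then $\Pr(\eta^Ty\ge\frac12\|y\|_2)\ge\frac1{11}$ for every $y$.*

*Proof.* Assume $y\ne0$ and let $X=\eta^Ty$. Since $\mathbb EX^4\le3(\mathbb EX^2)^2$, the Paley–Zygmund inequality gives $\Pr(|X|\ge\frac12\|y\|_2)\ge\frac3{16}$. By symmetry, the probability in question is at least $\frac3{32}$. ∎

The next lemma is a form of a known result on random polytopes (Giannopoulos and Hartzoulaki, 2002; Litvak et al., 2005). The block argument follows Montgomery-Smith (1990).

**Lemma 3 (A cube inside a small polytope).** *There is an absolute $C_0\ge2$ with the following property. For all integers $n,r\ge1$, some centrally symmetric set of at most $nC_0^r-1$ vectors in $\{\pm1\}^{nr}$ has a convex hull containing $\frac1{2\sqrt n}[-1,1]^{nr}$.*

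*Proof.* Split $y\in\mathbb R^{nr}$ into $r$ blocks of length $n$, and apply Lemma 2 to each. The Euclidean norms of the blocks sum to at least $\|y\|_1/\sqrt n$. Hence the halfspace $\{\eta:\eta^Ty\ge\|y\|_1/(2\sqrt n)\}$ contains a fraction at least $11^{-r}$ of all sign vectors.

We use the $\varepsilon$-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989). It states that, for $\theta\le\frac12$, every finite subset of $\mathbb R^N$ has a subset of size $O(N\theta^{-1}\log\theta^{-1})$ meeting every closed halfspace that contains a fraction at least $\theta$ of it.

Take $\theta=11^{-r}$ and add the negatives of the chosen vectors. This gives $O(nr^211^r)$ vectors whose support function dominates $\|y\|_1/(2\sqrt n)$. ∎

**Lemma 4 (Strong convexity on any $k$ atoms).** *If $|\mathcal S|\le k$ and $u,v\in\mathcal C$, then*
$$\psi(u)-\psi(v)-\nabla\psi(v)^T(u-v)\ge3K\Big(\sum_{p\in\mathcal S}|u_p-v_p|\Big)^2 .$$

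*Proof.* Let $y=v+s(u-v)$ with $0<s<1$. Restrict all sums to coordinates with $u_p\ne v_p$, where $y_p>0$. The second derivative of $\psi(y)$ in $s$ is $\ell^{-1}\sum_py_p^{q-2}(u_p-v_p)^2$.

Concavity gives $\sum_{p\in\mathcal S}y_p^{2-q}\le k^{1/\ell}\le e$. By Cauchy–Schwarz, the second derivative is therefore at least $(e\ell)^{-1}(\sum_{\mathcal S}|u_p-v_p|)^2$. Integrate twice and use $1/(2e\ell)\ge3K$. ∎

## Appendix B Proofs from Section 2

**Proof of Property 1.** Let $\xi=\mathbf 1^Tc$. Since $\nabla F(c^*)_p=\delta_p-\sigma_{\mathcal P}(z^*)$, inequality (5) gives
$$F(c)\ge f(x^*)+\sum_p\delta_pc_p-\xi\sigma_{\mathcal P}(z^*)+(z^*)^Tx^*+\tfrac12\|\nabla F(c)-\nabla F(c^*)\|_\infty^2 .$$
By optimality, $x^*$ minimizes $\phi(\kappa_{\mathcal P}(x))-(z^*)^Tx$. Comparing with $\xi$ times an atom of zero margin gives
$$\phi(\xi)-\xi\sigma_{\mathcal P}(z^*)\ge\phi(\kappa_{\mathcal P}(x^*))-(z^*)^Tx^*.$$
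Together these give the inequality. For the last two claims, take $c$ to be an optimal decomposition of any minimizer. ∎

**Proof of Property 2.** Property 1 gives $|p^T(z-z^*)|\le\sqrt{2\Delta}$ for every atom. Hence the left side of (3) is within $2\sqrt{2\Delta}$ of $\delta_p$, and both claims follow. ∎

**Proof of Property 3.** Let $\Delta_t$ be the error before step $t$, and $\theta_t=2/(t+1)$. The $\ell_1$ diameter of $\mathcal C$ is at most $2$, so smoothness and convexity give $\Delta_{t+1}\le(1-\theta_t)\Delta_t+2\theta_t^2$. Thus $t(t+1)\Delta_{t+1}\le(t-1)t\Delta_t+8$. Sum over $t\le n$. ∎

## Appendix C Proofs from Section 3: lower bounds

### C.1 Planting a solution and its gradient

Fix a norm $\|\cdot\|$, an integer $N\ge1$, a number $\gamma\in(0,1]$, a vector $\bar z$, and a matrix $B\succ0$ with $v^TBv\le2\|v\|^2$. These may be known to the method. The hidden data include *rows* $a_1,\dots,a_N$ with $|a_i^Tv|\le\|v\|$. Put $\varepsilon=\gamma^2/(400N)$ and, for $i\le N$,
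$$U_i(x)=5+\frac1N\Phi_i\Big(\frac{10N}\gamma a_1^Tx,\dots,\frac{10N}\gamma a_i^Tx\Big),\qquad f^{[i]}(x)=-\bar z^Tx+\frac16\Big(\frac12x^TBx+\varepsilon U_i(x)\Big).$$
The function $f^{[i]}$ involves only the first $i$ rows. We say that $x$ is *blocked at $i$* if $a_i^Tx\ge0$ and $a_i^Tx\ge a_l^Tx$ for all $i<l\le N$.

**Lemma 5 (Planting).** *Suppose $x^*$ and $g$ satisfy*
$$\max_{i\le N}a_i^Tx^*\le-\gamma,\qquad (g^Tv)^2\le\tfrac\varepsilon2\,v^TBv\quad\text{for all }v.\tag{6}$$
*Then there is a strictly convex $f$, $1$-smooth for $\|\cdot\|$, such that*
$$-\nabla f(x^*)=\bar z-\tfrac16(Bx^*+g)$$
*and, for every $i$, $f=f^{[i]}$ near every point blocked at $i$.*

*Proof.* Let $\omega$ vanish on $(-\infty,-1]$ and satisfy $\omega''(s)=\max\{1-|s|,0\}$. Then $0\le\omega'\le1$, $0\le\omega''\le1$, and $\omega(s)=s$ for $s\ge1$. With $U=U_N$ and $V(x)=\sin(g^T(x-x^*)/\varepsilon)$, define
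$$f(x)=-\bar z^Tx+\frac16\Big(\frac12x^TBx+\varepsilon V(x)+\varepsilon\,\omega\big(U(x)-V(x)\big)\Big).$$

At a point blocked at $i$, Lemma 1(b) gives $U\ge3$. So $V+\omega(U-V)=U$ nearby, and $U=U_i$ nearby by Lemma 1(c). At $x^*$ we have $U\le-3$, so the $\omega$ term vanishes nearby. This gives the stated gradient.

It remains to bound the Hessian. Let dots denote derivatives in direction $v$. Lemma 1(a) and (6) give
$$0\le\varepsilon\ddot U\le\|v\|^2,\qquad \varepsilon\dot U^2\le\tfrac14\|v\|^2,\qquad \max\{\varepsilon|\ddot V|,\ \varepsilon\dot V^2\}\le\tfrac12v^TBv\le\|v\|^2 .$$
Moreover,
$$6\ddot f=v^TBv+(1-\omega')\varepsilon\ddot V+\omega'\varepsilon\ddot U+\varepsilon\omega''(\dot U-\dot V)^2 .$$
The right side is at least $\frac12v^TBv$ and at most $(2+1+\frac52)\|v\|^2$. ∎

Now take $\|\cdot\|=\kappa_{\mathcal P}$. The planted point is the unique minimizer of (1) whenever $z^*=-\nabla f(x^*)$ satisfies
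$$\kappa_{\mathcal P}(x^*)=1,\qquad (z^*)^Tx^*=\sigma_{\mathcal P}(z^*)=\alpha.\tag{7}$$
Indeed, $\phi(\kappa_{\mathcal P}(x))\ge\phi(1)+\alpha(\kappa_{\mathcal P}(x)-1)\ge\phi(1)+(z^*)^T(x-x^*)$, and $f$ is strictly convex.

### C.2 Three pairs of problems

Each pair below consists of two nondegenerate problems with different supports and the same functions $f^{[i]}$. Write $\beta=6\delta$ and recall that $\delta\le\alpha$. Let $A$ be the matrix with rows $a_i^T$.

**Sparse pair.** Use $\|\cdot\|_1$. Suppose that two columns of $A$ equal $-\mathbf 1$, and that
$$\delta\le\varepsilon/48=\gamma^2/(19200N).\tag{8}$$
Take $\bar z=\alpha\mathbf 1$ and $B=\beta(I+\mathbf 1\mathbf 1^T)$. For either of the two columns $j$, plant $x^*=e_j$ with $g=-2\beta e_j$. Condition (6) holds because $4\beta^2\le\varepsilon\beta/2$.

We obtain $z^*=\alpha\mathbf 1-\delta(\mathbf 1-e_j)$, which satisfies (7). The other positive atoms have margin $\delta$, and the negative atoms have margin at least $2\alpha-\delta\ge\delta$. Both problems are therefore nondegenerate $(\delta,1)$-problems.

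The other two pairs share a calculation. Suppose that
$$4\beta^2\le\varepsilon,\quad\text{that is,}\quad\delta\le\gamma/(240\sqrt N).\tag{9}$$
Let $B=\mu I+\nu\nu^T$. For $b\in\{0,1\}$, let $x_b^*$ satisfy $\nu^Tx_b^*=b\beta$ and $\mu\|x_b^*\|_2^2\le\beta^2$. Choose $g_b=(1-2b)\beta\nu-\mu x_b^*$. Then
$$(g_b^Tv)^2\le2\beta^2(\nu^Tv)^2+2\beta^2\mu\|v\|_2^2=2\beta^2v^TBv,$$
so the second condition in (6) holds. The planted negative gradients are
$$z_0^*=\bar z-\delta\nu,\qquad z_1^*=\bar z .$$

**Dense pair.** Let $A$ have $d$ columns. Suppose that a probability vector $\pi$ with positive entries satisfies $A\pi\le-2\gamma\mathbf 1$. Add a coordinate $0$ on which all rows vanish, and use $\|\cdot\|_1$. Take
$$\bar z=\alpha\mathbf 1,\qquad\nu=e_0,\qquad\mu=\beta^2,\qquad x_b^*=(b\beta,\ (1-b\beta)\pi).$$
Since $\beta\le\frac12$, both (6) and (7) hold. For $b=0$ the support is $\{e_1,\dots,e_d\}$, and $e_0$ has margin $\delta$. For $b=1$ the support also contains $e_0$. Negative atoms have margin at least $\delta$ in both cases. Both problems are nondegenerate $(\delta,d+1)$-problems.

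**Cube pair.** Use $\|\cdot\|_\infty$ on the coordinates $-1,0,1,\dots,N$, so that the atoms are the sign vectors. Let the rows be a signed permutation of $e_1,\dots,e_N$, and let $\gamma=\frac12$. Take
$$\bar z=\alpha e_{-1},\quad\nu=\tfrac12(e_{-1}-e_0),\quad\mu=\frac{\beta^2}{N+2},\quad x_b^*=e_{-1}+(1-2b\beta)e_0-\tfrac12\sum_ia_i .$$
Again (6) and (7) hold. The point $x_0^*$ lies in the relative interior of the face $p_{-1}=p_0=1$, and $x_1^*$ in that of the facet $p_{-1}=1$. In each case the support is the vertex set of that face, and all other vertices have margin at least $\delta$. Every optimal decomposition of $x_1^*$ uses a vertex outside the first face, so the two problems do not share even one decomposition's support.

### C.3 Proof of Theorem 1

Fix a pool of $N$ rows, and consider a method making at most $N$ calls. At its $t$-th query $x_t$, pick an unused row whose inner product with $x_t$ is largest in absolute value. Give it the sign that makes this product nonnegative, call it $a_t$, and answer according to $f^{[t]}$. Assign any leftover rows arbitrarily.

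Each $x_t$ is blocked at $t$. By Lemma 5, the answers are correct for both members of any pair built on the final matrix $A$, so the method fails on one of them. It remains to choose pools for which a pair always exists. We take $\delta_0$ small enough that the integers below are positive.

*Cube.* Take the pool $e_1,\dots,e_N$ with $N=\lfloor(480\delta)^{-2}\rfloor$. Then (9) holds, which proves the claim for $\|\cdot\|_\infty$.

*Case $k\delta<C_0$.* Take $\gamma=1$ and $N=\lfloor1/(19200\delta)\rfloor$. Let the pool be the rows of a matrix that has every sign vector as a column twice. Two columns of $A$ then equal $-\mathbf 1$, and (8) holds. The sparse pair gives the bound $\Omega(1/\delta)$.

*Case $k\delta\ge C_0$.* Set
$$r=\Big\lfloor\min\Big\{\frac{\log(k\delta)}{\log C_0},\ \frac1{(1920\delta)^2}\Big\}\Big\rfloor,\qquad n=\Big\lfloor\frac1{1920\,\delta\sqrt r}\Big\rfloor,\qquad N=nr,\qquad\gamma=\frac1{8\sqrt n}.$$
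Then $r,n\ge1$ and (9) holds. Let the pool be the rows of the matrix whose $d$ columns are given by Lemma 3. We have $d+1\le nC_0^r\le k$.

Signed row permutations preserve both the symmetry of the columns and the cube in their hull. Hence $A\pi'=-4\gamma\mathbf 1$ for some probability vector $\pi'$, and $A\mathbf 1=0$. The vector $\pi=\frac12(\pi'+\mathbf 1/d)$ is positive and satisfies $A\pi=-2\gamma\mathbf 1$, so the dense pair exists. Finally $N\ge\sqrt r/(3840\delta)$, which has the claimed order. ∎

### C.4 Proof of Theorem 2

Let $d=2^{N+6}$. Give each column $j$ an independent level in $\{1,2,\dots\}$, with $\Pr(\mathrm{level}>i)=2^{-i}$. For every $i\ge1$, let $(a_i)_j$ be $0$, $+1$ or $-1$ according as the level of $j$ is less than, equal to, or greater than $i$.

Let $\mathcal F_i$ be generated by $a_1,\dots,a_i$. Given $\mathcal F_{i-1}$, the columns of level at least $i$ are known, and $a_i$ has independent uniform signs on them.

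Let $\mathcal E$ be the event that at least two columns have level greater than $N$. Their number is binomial with mean $64$, so Chebyshev's inequality gives $\Pr(\mathcal E)\ge0.98$.

Take $\gamma=\frac14$. On $\mathcal E$, the first $N$ rows have two columns equal to $-\mathbf 1$. If $j$ is one of them, then $\pi=\frac34e_j+\frac1{4d}\mathbf 1$ satisfies $A\pi\le-2\gamma\mathbf 1$. We use either the sparse pair with the largest $N$ allowed by (8), or the dense pair with the largest $N$ allowed by (9). In the latter case $d+1\le2^{1/\delta^2}$ for small $\delta_0$. It suffices to show that $\Omega(N)$ calls are needed.

**Late records are unlikely.** Let $x$ be $\mathcal F_i$-measurable, let $u_l=a_{i+l}^Tx$, and put $\lambda=\sqrt{10/11}$. We claim that
$$\Pr\big(u_n>u_l\text{ for all }1\le l<n\ \big|\ \mathcal F_i\big)\le10\lambda^n .\tag{10}$$

Let $V_l$ be the sum of $x_j^2$ over columns of level at least $i+l$. Let $l_0$ be the first $l$ with $u_l\ge\frac12\sqrt{V_l}$. Lemma 2 gives $\Pr(l_0>n/2\mid\mathcal F_i)\le(10/11)^{\lfloor n/2\rfloor}$.

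On the event $l_0=l\le n/2$, a record at $n$ requires $u_n>\frac12\sqrt{V_l}$. However,
$$\mathbb E[u_n^2\mid\mathcal F_{i+l}]=2^{-(n-l-1)}V_{l+1}\le2^{1-n/2}V_l .$$
By Markov's inequality, the record has conditional probability at most $8\cdot2^{-n/2}$. (If $V_l=0$, it is impossible.) Adding the two bounds proves (10).

**An ideal run.** Fix the random bits of a method making $T$ calls, and extend it arbitrarily to all sequences of answers. Set $i_0=0$. At query $x_t$, let $i_t$ be the least maximizer of $a_l^Tx_t$ over $l>i_{t-1}$. The rows eventually vanish, so this maximum exists and is nonnegative. If $i_t\le N$, then $x_t$ is blocked at $i_t$, and we answer according to $f^{[i_t]}$. Otherwise the run *overflows* and stops.

The indices $i_t$ are not stopping times, so we take a union bound over their values. Fix $t\le T$ and integers $0<i_1<\dots<i_t$ with $i_{t-1}\le N<i_t$. Feed the method the answers of $f^{[i_1]},\dots,f^{[i_{t-1}]}$. Its $s$-th query is then $\mathcal F_{i_{s-1}}$-measurable.

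For the ideal run to produce these indices, the $s$-th query must have a record at $i_s$ for every $s\le t$. Each such event is $\mathcal F_{i_s}$-measurable. By (10), they all occur with probability at most $\prod_s10\lambda^{n_s}$, where $n_s=i_s-i_{s-1}$. Since $\sum_sn_s>N$,
$$\Pr(\text{overflow})\le\lambda^{N/2}\sum_{t=1}^T\Big(10\sum_{n\ge1}\lambda^{n/2}\Big)^t\le\lambda^{N/2}C_1^T$$
for an absolute constant $C_1$. The bound persists after averaging over the random bits.

**Conclusion.** On $\mathcal E$, choose a member of the pair uniformly at random. Without overflow, both members produce the ideal run and hence the same output. Therefore
$$\tfrac23\cdot0.98\le\Pr(\mathcal E\text{ and success})\le\tfrac12+\lambda^{N/2}C_1^T .$$
For small $\delta_0$ this forces $T=\Omega(N)$. ∎

## Appendix D Proofs from Section 3: upper bound

Since $F_t\le F$, we have $\underline G\le G^*$, and safety follows from Property 2.

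Since $W_0\ge1$, the weights satisfy
$$K_t\le K,\qquad W_t\le2W_{t-1},\qquad w_t\le w_{t+1}\le4w_t .\tag{11}$$
Write $r_t=\|v_t-v_{t-1}\|_1\le2$.

**Lemma 6 (Inner loop).** *Step 2 ends after*
$$n_t\le2+\Big(\frac{40w_tr_t}{\delta W_t}\Big)^2$$
*iterations. There is $\zeta_t\in\partial\Lambda_t(v_t)$ with*
$$\tau_t:=\|\zeta_t\|_\infty\le\min\{2Kr_t,\ \delta w_t/20\}.$$

*Proof.* Let $\Gamma=\Lambda_{t-1}+w_tH$, $Q(u)=W_tF(y_t(u))$ and $J=\Gamma+Q$. The function $Q$ is $K_t$-smooth, with $\nabla Q(u)=w_t\nabla F(y_t(u))$. Put $s_j=\|u^j-u^{j-1}\|_1$.

Optimality of $u^j$ gives a vector $\xi_j$ with
$$-\nabla Q(u^{j-1})-K_t\xi_j\in\partial\Gamma(u^j),\qquad\|\xi_j\|_\infty=s_j,\qquad\xi_j^T(u^j-u^{j-1})=s_j^2 .$$
The subgradient inequality and smoothness then give $J(u^j)\le J(u^{j-1})-\frac{K_t}2s_j^2$.

By smoothness, the definition of $u^1$, and convexity of $Q$, we also have $J(u^1)\le J(u)+\frac{K_t}2\|u-u^0\|_1^2$ for all $u$. Taking $u=u^n$ yields
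$$\sum_{j=2}^ns_j^2\le\|u^n-u^0\|_1^2\le4 .$$
So the loop terminates. At $n=n_t$ the middle term is $r_t^2$, and $s_2,\dots,s_{n-1}$ all exceed $\delta W_t/(40w_t)$. This proves the bound on $n_t$. It also shows $s_n\le r_t$, which is an equality when $n=1$.

Finally, $\zeta_t=\nabla Q(u^n)-\nabla Q(u^{n-1})-K_t\xi_n$ belongs to $\partial\Gamma(v_t)+w_t\nabla F(c_t)=\partial\Lambda_t(v_t)$. Its norm is at most $2K_ts_n$. The two bounds on $\tau_t$ follow from $s_n\le r_t$ and from the stopping test. ∎

Now consider a $(\delta,k)$-problem. Split $r_t=b_t+o_t$, where $b_t$ is the $\ell_1$ norm of $v_t-v_{t-1}$ on $\mathcal S_\delta$ and $o_t$ is its norm on the other atoms. Let
$$M=\sum_{t=1}^Tw_t\sum_{p\notin\mathcal S_\delta}(v_t)_p .$$
Because $v_0=0$, $v_t\ge0$ and $w_{t+1}\le4w_t$,
$$\sum_{t=1}^Tw_to_t\le5M.\tag{12}$$

**Lemma 7 (The margin absorbs the errors).** *We have*
$$(W_T-W_0)\big(G(c_T)-\underline G\big)\le6,\qquad K\sum_tb_t^2\le3,\qquad \delta M\le6 .$$

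*Proof.* The function $F_t+H$ is convex, lies below $G$, and equals $G$ at $c_t$. Therefore
$$W_tG(c_t)-W_{t-1}G(c_{t-1})\le w_t(F_t+H)(v_t)=\Lambda_t(v_t)-\Lambda_{t-1}(v_t).$$
Set $\zeta_0=0\in\partial\Lambda_0(v_0)$ and $\tau_0=0$. Since $\Lambda_{t-1}-\psi$ is convex, Lemma 4 gives
$$\Lambda_{t-1}(v_t)\ge\Lambda_{t-1}(v_{t-1})-\tau_{t-1}r_t+3Kb_t^2 .$$
Summing over $t$ and using $\Lambda_0(v_0)=0$,
$$W_TG(c_T)-W_0G(c_0)+3K\sum_tb_t^2\le\Lambda_T(v_T)+\sum_t\tau_{t-1}r_t .\tag{13}$$

We first bound the last sum. Lemma 6 gives
$$\tau_t^2\le2K\tau_t(b_t+o_t)\le\tfrac12\tau_t^2+2K^2b_t^2+2K\tau_to_t,$$
so $\tau_t^2/(4K)\le Kb_t^2+\tau_to_t$. Hence, for $t\ge2$,
$$\tau_{t-1}r_t\le\frac{\tau_{t-1}^2}{4K}+Kb_t^2+\tau_{t-1}o_t\le K(b_{t-1}^2+b_t^2)+\tau_{t-1}(o_{t-1}+o_t).$$
Now use $\tau_{t-1}\le\delta w_{t-1}/20\le\delta w_t/20$ and (12):
$$\sum_t\tau_{t-1}r_t\le2K\sum_tb_t^2+\frac\delta{10}\sum_tw_to_t\le2K\sum_tb_t^2+\frac{\delta M}2 .\tag{14}$$

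Next, let $u$ attain the minimum defining $\underline G$. Since $\psi(u)\le1$ and $2\tau_T\le8K\le1$,
$$\Lambda_T(v_T)\le\Lambda_T(u)+2\tau_T\le(W_T-W_0)\underline G+2 .\tag{15}$$

Put $E=W_T(G(c_T)-G^*)$. Property 3 gives $W_0(G(c_0)-G^*)\le1$. Combining this with (13)–(15),
$$E+(W_T-W_0)(G^*-\underline G)+K\sum_tb_t^2\le3+\frac{\delta M}2 .$$
Finally, $W_Tc_T=W_0c_0+\sum_tw_tv_t$, so Property 1 gives $\delta M\le E$. Thus
$$\frac E2+(W_T-W_0)(G^*-\underline G)+K\sum_tb_t^2\le3 .$$
All three terms are nonnegative, and the three claims follow. ∎

**Proof of Theorem 3.** Since $W_T-W_0\ge199/\delta^2$, Lemma 7 gives $\Delta\le6\delta^2/199<\delta^2/32$. By Property 2, the support is identified. It remains to count calls.

If $w_t=\delta^2W_{t-1}^2$, then (11) gives $1/W_{t-1}-1/W_t\ge\delta^2/2$. Since $1/W_0=\delta$, there are at most $2/\delta$ such steps.

In every other step, $\sqrt{W_t}-\sqrt{W_{t-1}}\ge\sqrt K/3$. Since $W_T\le400/\delta^2$, there are at most $60/(\delta\sqrt K)$ of these. Hence $T=O(\sqrt\ell/\delta)$.

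The two terms in the definition of $w_t$ give
$$\Big(\frac{w_t}{\delta W_t}\Big)^2\le\min\Big\{w_t,\ \frac K{\delta^2W_t}\Big\}\le\min\Big\{w_t,\ \frac K\delta\Big\}.$$
Also $r_t^2\le2b_t^2+4o_t$, because $o_t\le2$. By Lemmas 6 and 7 and (12),
$$\sum_tn_t\le2T+1600\Big(\frac{2K}\delta\sum_tb_t^2+4\sum_tw_to_t\Big)\le2T+\frac{1600\cdot126}{\delta}.$$
The method makes at most $\lceil8/\delta\rceil+\sum_t(n_t+1)=O(\sqrt\ell/\delta)$ calls. ∎

## Appendix E Proof from Section 4

**Proof of Property 4.** Let $D=x_1-x_2$ and $r=|D|$. Then $z=(1-D,1+D,1-\delta)$ and $\sigma_{\mathcal P}(z)=1+r$. The gCGM moves toward $(1+r)e_2$ if $D>0$, and toward $(1+r)e_1$ if $D<0$. Therefore
$$r_{t+1}=\frac{|2-(t-3)r_t|}{t+1},\qquad (r_1,r_2,r_3,r_4)=(1,2,\tfrac43,\tfrac12).$$

We show by induction that $1/t\le r_t\le1/(t-3)$ for $t\ge4$. These bounds hold at $t=4$, and they imply
$$\frac1{t+1}\le r_{t+1}\le\frac{t+3}{t(t+1)}\le\frac1{t-2}.$$
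So $r_t\ge1/t$ for all $t\ge1$.

Every iterate is nonnegative, with $x_3=0$ and $\xi=\|x\|_1\ge1$. Its duality gap is
$$\tfrac12\xi^2+\tfrac12(1+r)^2-z^Tx\ \ge\ (1+r)\xi-(\xi-r^2)\ \ge\ r+r^2 .$$
Discarding $e_3$ therefore requires $r+\delta>2\sqrt{r+r^2}\ge r+\sqrt r$. This forces $r_t<\delta^2$, and hence $t>1/\delta^2$. ∎
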